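# The Price of Reward Biasing: Tight Regret Lower Bounds for RBMLE with Arbitrary Adaptive Bias

Claude

*Autonomous unpublished manuscript*

## Abstract

Reward-biased maximum likelihood estimation (RBMLE) controls all exploration in a multi-armed bandit through one scalar, the bias $\alpha(t)$. We determine what it can achieve when $\alpha(t)$ is an arbitrary function of the data. For every regular one-parameter Exponential Family, we find the smallest coefficient of $\log T$ that a consistent anytime bias rule can have, and give a rule that attains it. For the Gaussian index with $N$ arms, a unique optimal arm and minimum gap $\Delta$, this coefficient is $2(N-1)\sigma^2/\Delta$. It improves the known bound for adaptive RBMLE by a factor of at least $512(N+2)$, yet it can be almost $N-1$ times the Lai–Robbins coefficient. We then show that, with three or more arms, logarithmic regret on every instance forces worst-case regret $\Omega(T/\log T)$, however the bias is learned. For Gaussian rewards we match this trade-off, and show that the best uniform ratio between the regret of RBMLE and the UCB guarantee is $\Theta(T^{1/3}/\log T)$.

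## 1. Introduction

A controller that fits an unknown model by maximum likelihood, and then acts as if the fit were exact, can settle on a poor action forever. Kumar & Becker (1982) removed this defect by tilting the likelihood toward models that promise more reward. In a bandit with mean vector $\theta$ and history $\mathcal H_t$, their estimate maximizes

$$
L(\mathcal H_t;\theta)\, f\big(\max_i\theta_i\big)^{\alpha(t)}, \tag{1}
$$

where $L$ is the likelihood. The arm that is best under this estimate is played. The designer chooses an increasing function $f$, which we call the *link*, and the *bias* $\alpha(t)$.

Liu et al. (2020) gave the first finite-time analysis of this method. For Gaussian rewards, their link leads to the index $p_i+\alpha(t)/(2N_i)$, where $p_i$ is the empirical mean of arm $i$ and $N_i$ is its number of pulls. The bias they need depends on the minimum gap $\Delta$, so they learn it from the data. Their regret bound then has leading term $1024\sigma^2(N+2)\sum_j\Delta_j\Delta^{-2}\log T$. Their experiments suggest that RBMLE is far better than this bound.

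There is also a structural reason to expect more. RBMLE is a penalized form of the constrained problem solved by Upper Confidence Bound (UCB) policies (Mete et al., 2022). A well-learned bias might act as a Lagrange multiplier and recover every guarantee of UCB. This raises three questions.

1. How small can the coefficient of $\log T$ be made? Can it reach the bound of Lai & Robbins (1985)?
2. Can RBMLE, like UCB, combine logarithmic regret on every instance with worst-case regret near $\sqrt T$?
3. If not, would a different link help?

We answer them for all data-dependent, possibly randomized, choices of the bias.

1. We find the exact optimal coefficient for each family and each link (Propositions 1 and 3). It exceeds the Lai–Robbins coefficient whenever two suboptimal arms have different means.
2. We prove that a worst-case guarantee $W\ge\sqrt T$ forces regret $\Omega((N-2)T/W)$ on a fixed instance with two optimal arms, where UCB has logarithmic regret (Corollary 2). This holds for every link, even if the horizon is known.
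3. For the Gaussian index, we give a family of rules that matches this trade-off from $W\asymp\sqrt T$ to $W\asymp T/\log T$ (Proposition 4).
4. We show that a polynomial loss remains when the optimal arm is unique. With Gaussian rewards, every rule exceeds the UCB guarantee by a factor of order $T^{1/3}/\log T$ on some such instance, and this order is attained (Corollary 3).

## 2. Problem Setup

There are $N\ge2$ arms. Rewards come from a non-degenerate Exponential Family with densities $A(x)\exp(\eta x-F(\eta))$ and an open natural parameter space. The means form an open interval $\Theta$. The distribution with mean $u$ has natural parameter $\eta(u)$ and variance $V(u)=1/\eta'(u)$.

Let $\bar\Theta$ be $\Theta$ together with any endpoint that is an atom of the rewards, so that empirical means lie in $\bar\Theta$. For $p\in\bar\Theta$ and $u\in\Theta$, the KL divergence is

$$
D(p,u)=\int_p^u\frac{v-p}{V(v)}\,dv . \tag{2}
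$$

It is finite and continuous. If $p<\sup\Theta$, it tends to infinity as $u\uparrow\sup\Theta$.

An instance is a vector $\theta\in\Theta^N$. When discussing a single instance, we let arm 1 be optimal and write $\Delta_j=\theta_1-\theta_j$. The set $\mathcal S$ of suboptimal arms is assumed nonempty. The largest suboptimal mean is $\theta_\circ$, and $\Delta=\theta_1-\theta_\circ$.

After $t$ rewards, arm $i$ has $N_i(t)$ pulls and empirical mean $p_i(t)$, and $p^*(t)=\max_i p_i(t)$. The choice made at that point is *step $t$*. We often omit the argument $t$. The regret is

$$
\mathcal R_\theta(T)=\sum_{j\in\mathcal S}\Delta_j\,\mathbb E_\theta N_j(T).
$$

A policy is *consistent* if $\mathcal R_\theta(T)=o(T^a)$ for every $a>0$ and every $\theta$ with a unique optimal arm. The Lai–Robbins coefficient is

$$
C_{\rm LR}(\theta)=\sum_{j\in\mathcal S}\frac{\Delta_j}{D(\theta_j,\theta_1)} .
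$$

All proofs are in the Appendix.

## 3. The RBMLE Policy with an Arbitrary Bias Rule

### 3.1 The RBMLE Indices for General Links

Let $f:\Theta\to(0,\infty)$ be continuous and strictly increasing, and put $g=\log f$. Up to a constant, $\log L=-\sum_iN_iD(p_i,\theta_i)$. Exchanging the two maximizations in (1), as in Liu et al. (2020), shows that for $\alpha>0$ RBMLE plays an arm with the largest index $I_i=I(p_i,N_i,\alpha)$, where

$$
I(p,n,\alpha)=\sup_{u\in\Theta}\{\alpha g(u)-nD(p,u)\}. \tag{3}
$$

For $p\in\bar\Theta$ and $\ell\in\Theta$ with $p<\ell$, define

$$
K(\ell,p)=\sup_{u>\ell}\frac{g(u)-g(\ell)}{D(p,u)} . \tag{4}
$$

We call $f$ a **link** if $K$ is always finite. Without this condition, some empirical mean would give an infinite index however often the arm had been pulled.

**Definition 1.** A *bias rule* chooses $\alpha(t)\ge0$ from the history and independent randomness. It may also use the horizon $T$, and it is *anytime* if it does not. The resulting policy pulls each arm once. At each later step it maximizes (3) if $\alpha(t)>0$, and maximizes $p_i$ if $\alpha(t)=0$. Ties, including ties at $+\infty$, go to an arm with the fewest pulls.

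Our lower bounds use the tie-breaking convention only at $+\infty$. Infinite indices occur, for example, in the Bernoulli case of Liu et al. when $p+\alpha/n>1$. Their Corollary 1 substitutes a finite value there, whereas we keep the value given by (1).

Liu et al. use the *canonical link* $g=\eta$. It is a link because (2) gives $D(p,u)\ge(\ell-p)(\eta(u)-\eta(\ell))$, and $K$ is then their function $K^*$. For Gaussian rewards with variance $\sigma^2$,

$$
I(p,n,\alpha)=\frac{\alpha}{\sigma^2}\Big(p+\frac{\alpha}{2n}\Big),\qquad K(\ell,p)=\frac1{2(\ell-p)} . \tag{5}
$$

We call $p+\alpha/(2n)$ the *Gaussian index*.

### 3.2 Coupling Between the Arms

**Lemma 1.** *Let $q\le p<\ell$.*

*(i) For $\alpha>0$, $I(p,n,\alpha)>\alpha g(\ell)$ if and only if $n<\alpha K(\ell,p)$.*

*(ii) $K(\ell,p)$ is positive, continuous, nonincreasing in $\ell$, and nondecreasing in $p$.*

*(iii) $K(\ell,q)/K(\ell,p)$ is nondecreasing in $\ell$.*

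*(iv) If $q<p$, then $K(\ell,q)D(q,\ell)>K(\ell,p)D(p,\ell)$.*

These properties let us eliminate $\alpha$. The result is a constraint that every bias rule obeys on every sample path.

**Lemma 2.** *Suppose arm $i$ is chosen at a step where $p_i\le p<\ell\le p^*$, with $\ell\in\Theta$. Then, for every arm $j$ and every $q\in\bar\Theta$ with $q\le\min\{p_j,p\}$,*

$$
N_j\ge N_i\,\frac{K(\ell,q)}{K(\ell,p)} .
$$

**Remark 1.** For the Gaussian index, Lemma 2 says that a trailing arm $i$ can be played only if

$$
N_j(p^*-p_j)\ge N_i(p^*-p_i)\quad\text{for every $j$ with }p_j\le p_i .
$$

To spend estimated regret on a close competitor of the leader, RBMLE must first spend as much on every worse arm. All our lower bounds come from this constraint.

## 4. Regret Analysis over All Bias Rules

### 4.1 The Smallest Coefficient of $\log T$

Define

$$
C_f(\theta)=\frac{\sum_{j\in\mathcal S}\Delta_j\,K(\theta_1,\theta_j)}{K(\theta_1,\theta_\circ)\,D(\theta_\circ,\theta_1)} .
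$$

**Proposition 1.** *Fix a link, a consistent bias rule and an instance $\theta$.*

*(i) If the rule is anytime, then $\liminf_T\mathcal R_\theta(T)/\log T\ge C_f(\theta)$.*

*(ii) If two suboptimal arms have different means, then $\liminf_T\mathcal R_\theta(T)/\log T>C_{\rm LR}(\theta)$, even if the rule uses the horizon.*

**Corollary 1.** *For every link, $C_f(\theta)\ge C_{\rm LR}(\theta)$, with equality if and only if all suboptimal arms have the same mean. For Gaussian rewards and the canonical link,*

$$
C_f(\theta)=\frac{2\sigma^2|\mathcal S|}{\Delta},\qquad\text{whereas}\qquad C_{\rm LR}(\theta)=\sum_{j\in\mathcal S}\frac{2\sigma^2}{\Delta_j}.
$$

In the Gaussian case, every suboptimal arm therefore costs as much as the hardest one. The ratio $C_f/C_{\rm LR}$ tends to $N-1$ when one gap tends to zero and the other $N-2$ stay fixed and positive.

### 4.2 Conflict Between Logarithmic and Worst-Case Regret

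The next result needs no consistency assumption. It requires $f$ to be differentiable at one point $\mu$. By Lebesgue's theorem on monotone functions, almost every $\mu$ qualifies, whatever the link.

**Proposition 2.** *Let $\nu<\mu$ lie in $\Theta$, and let the link $f$ be differentiable at $\mu$. There are $c\in(0,1]$ and $n_1\in\mathbb N$, depending only on the family, $f$, $\mu$ and $\nu$, with the following property.*

*Let $T\ge N\ge3$, $n_1\le n\le T/4$, $\delta=\sqrt{V(\mu)/n}$ and $0\le\gamma\le\delta$. Let*

$$
\theta=(\mu,\ \mu-\gamma,\ \nu,\dots,\nu),
$$

*and obtain $\theta^{(i)}$ from $\theta$ by changing coordinate $i$ to $\mu+\delta$. Then every bias rule satisfies*

$$
\mathcal R_\theta(T)\ge c\,(N-2)\sqrt n
\qquad\text{or}\qquad
\max_{i=1,2}\mathcal R_{\theta^{(i)}}(T)\ge \frac{cT}{\sqrt n}.
$$

**Corollary 2.** *In the same setting, let $J\subset\Theta$ be a compact interval containing $\nu$ and a neighborhood of $\mu$. Write $W(T)=\sup_{\theta\in J^N}\mathcal R_\theta(T)$. There is $c'>0$, independent of $N$, $T$ and the bias rule, such that*

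$$
\mathcal R_{(\mu,\mu,\nu,\dots,\nu)}(T)\ \ge\ c'(N-2)\min\Big\{\frac{T}{W(T)},\ \sqrt T\Big\}.
$$

*In particular, regret $O(\log T)$ on this one instance implies $W(T)=\Omega(T/\log T)$.*

Allowing $\gamma>0$ gives a direct comparison with UCB on instances with a unique optimal arm. For unit-variance Gaussian rewards and $\theta\in[0,1]^N$, put

$$
\Gamma_\theta(T)=\sum_{j\in\mathcal S}\min\Big\{T\Delta_j,\ \frac{\log T}{\Delta_j}\Big\}.
$$

UCB satisfies $\mathbb EN_j(T)\le3+16\log T/\Delta_j^2$ (Lattimore & Szepesvári, 2020, proof of Theorem 7.1). Its regret is therefore at most $19\,\Gamma_\theta(T)$ for $T\ge3$.

**Corollary 3.** *Consider unit-variance Gaussian rewards and fix $N\ge3$.*

*(i) For every link there is $c''>0$ such that, for all large $T$ and every bias rule, some $\theta\in[0,1]^N$ with a unique optimal arm satisfies*

$$
\mathcal R_\theta(T)\ge c''\,\frac{T^{1/3}}{\log T}\,\Gamma_\theta(T).
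$$

*(ii) The Gaussian index with $\alpha(t)=2t^{1/3}$ satisfies $\mathcal R_\theta(T)\le40\,\frac{T^{1/3}}{\log T}\,\Gamma_\theta(T)$ for all $\theta\in[0,1]^N$ and $T\ge N$.*

By this measure, learning the bias gains at most a constant factor over a fixed schedule.

### 4.3 Adaptive Bias Rules That Attain the Lower Bounds

Let $h(t)=\log(e+t\log^2t)$. Then $h\ge1$, $h(t)\sim\log t$, $e^{-h(t)}\le1/t$, and $\sum_te^{-h(t)}<\infty$.

#### 4.3.1 Exponential Families

Algorithm 1 finds the arm with the largest KL upper confidence bound. If that arm trails the leader, the bias is set to lift its RBMLE index above the level of that bound. The arm actually played is the one RBMLE selects, and it may be a different one.

> **Algorithm 1: bias rule for an arbitrary link.** At step $t$:
> 1. For each $i$, let $U_i=\sup\{u\in\Theta:N_iD(p_i,u)\le h(t)\}$.
> 2. Choose $k\in\arg\max_iU_i$.
> 3. If $p_k=p^*$, set $\alpha(t)=0$. Otherwise set $\alpha(t)=(N_k+1)/K(U_k,p_k)$.

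**Proposition 3.** *For every link and every $\theta$ with a unique optimal arm, Algorithm 1 satisfies $\lim_T\mathcal R_\theta(T)/\log T=C_f(\theta)$.*

In particular, RBMLE can attain the Lai–Robbins bound with two arms. In the Gaussian case, the coefficient $2(N-1)\sigma^2/\Delta$ is smaller than that in Proposition 6 of Liu et al. (2020) by a factor of at least $512(N+2)$. By Proposition 1, no consistent anytime rule improves it on any instance.

#### 4.3.2 Sub-Gaussian Distributions

We now apply the Gaussian index to 1-sub-Gaussian rewards. Other variance proxies follow by rescaling. Algorithm 2 takes a nondecreasing function $\beta(t)\ge h(t)^{3/4}$, which sets the bias available for separating nearly tied arms.

> **Algorithm 2: bias rule with budget $\beta$.** At step $t$:
> 1. Let $b(n)=\sqrt{2nh(t)}$ for $n\le h(t)^{3/2}$, and $b(n)=\min\{\sqrt{2nh(t)},\beta(t)\}$ for larger $n$.
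> 2. Let $U_i=p_i+b(N_i)/N_i$, and choose $k\in\arg\max_iU_i$.
> 3. If $p_k=p^*$, set $\alpha(t)=0$. Otherwise set $\alpha(t)=2\min\{b(N_k),\ \beta(t)+N_k(p^*-p_k)\}$.

**Proposition 4.** *For 1-sub-Gaussian rewards, Algorithm 2 has the following guarantees.*

*(i) On every instance,*

$$
\mathcal R_\theta(T)\le(1+o(1))\,|\mathcal S|\max\Big\{\frac{2\log T}{\Delta},\ \beta(T)\Big\}.
$$

*If the optimal arm is unique, the term $\beta(T)$ can be dropped.*

*(ii) For all $T\ge N$,*

$$
\mathcal R_\theta(T)\le\sum_{t=1}^{T}\frac1{\beta(t)}+4N\max\{\beta(T),\sqrt2\,h(T)^{5/4}\}+20\sqrt{NT}+\sum_j\Delta_j .
$$

**Table 1.** Regret of Algorithm 2 for unit-variance Gaussian rewards, fixed $N\ge 3$ and means in $[0,1]$.

| $\beta(t)$ | One optimal arm | Several optimal arms | Worst case |
|---|---|---|---|
| $h(t)^{3/4}$ | $\sim C_f\log T$ | $\sim C_f\log T$ | $O(T/\log^{3/4}T)$ |
| $h(t)$ | $\sim C_f\log T$ | $O(\log T)$ | $O(T/\log T)$ |
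| $\max\{h(t),t^\zeta\}$, $0<\zeta\le\frac12$ | $\sim C_f\log T$ | $O(T^\zeta)$ | $O(T^{1-\zeta})$ |

The last two rows match Corollary 2. For $\zeta<1/2$, the regret on $(\mu,\mu,\nu,\dots,\nu)$ times $W(T)$ is at most $(1+o(1))(N-2)T/(1-\zeta)$, so the factor $N-2$ is also tight.

## 5. Examples

**A benchmark instance.** Take the ten Gaussian arms in Figure 1(b) of Liu et al. (2020), with $\sigma=1$ and $\Delta=0.01$. Their adaptive bound has coefficient about $1.3\times10^8$. The best coefficient available to their index is $C_f=1800$, while $C_{\rm LR}\approx437$. These are limits as $T\to\infty$, so they do not contradict the favorable results reported at $T=10^5$.

**Changing the link.** For $g(u)=-e^{-\lambda u}$, formula (4) gives $e^{\lambda\ell}K(\ell,p)\to1/D(p,\ell)$ as $\lambda\to\infty$. Hence $C_f(\theta)\to C_{\rm LR}(\theta)$ on each instance. A sharply concave link can therefore shrink the loss in Proposition 1. No fixed link removes that loss or escapes Corollary 2.

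**Learning the link.** Suppose the link at step $t$ is also chosen from the data, subject to

$$
\Lambda^{-1}\le\frac{g_t(u)-g_t(v)}{g(u)-g(v)}\le1\quad(u\neq v)
$$

for a fixed link $e^g$ and a constant $\Lambda$. Then $K/\Lambda\le K_t\le K$, so Lemma 2 holds with an extra factor $1/\Lambda$. The proof of Proposition 2 uses the form of the policy only through that lemma. Its conclusion therefore holds with $c/\Lambda$ in place of $c$.

## 6. Related Work

Reward biasing is due to Kumar & Becker (1982), and its index form for Bernoulli bandits to Becker & Kumar (1981). The closest work is Liu et al. (2020). We take from it the index derivation, the threshold $K^*$ that (4) generalizes, and the proposal to learn the bias. Later papers prove regret upper bounds for linear bandits (Hung et al., 2021) and Markov decision processes (Mete et al., 2021). A similar objective underlies Maximize to Explore (Z. Liu et al., 2023). The view of RBMLE as a penalty form of UCB, which motivates Algorithm 1, is from Mete et al. (2022). These works analyze particular choices of the bias. We know of no earlier lower bound, beyond those valid for all policies, that covers every adaptive choice.

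Bonuses of order $1/n$ also appear outside this literature. Chen & Lu (2023) study bonuses $(\alpha_i\log t/n)^\tau$ with a separate coefficient for each arm, tuned using the gaps. Lemma 2 does not apply to such policies, because it relies on a shared coefficient. Simchi-Levi et al. (2023) use the minimum of a $1/n$ bonus and a $1/\sqrt n$ bonus to control regret tails, and Algorithm 2 borrows that form.

The obstructions proved here are specific to RBMLE. KL-UCB attains the Lai–Robbins bound (Cappé et al., 2013), and refinements of it are also minimax optimal (Ménard & Garivier, 2017; Lattimore, 2018).

Three earlier negative results are similar in spirit. Lattimore (2018) uses one nearly optimal arm and many poor arms to show that MOSS can lose to UCB by a factor growing with $N$. Our instances have the same shape, but the loss is polynomial in $T$ already at $N=3$ and applies to a whole class of policies. Lattimore & Szepesvári (2017) show that optimism is asymptotically suboptimal in linear bandits. Hadiji & Stoltz (2023) prove a product trade-off resembling Corollary 2 when the reward range is unknown. Theirs is an information-theoretic limit, whereas ours arises in a model where UCB faces no such trade-off.

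Our proofs use the change of measure of Lai & Robbins (1985). The upper bounds use standard decompositions from the analyses of KL-UCB and MOSS (Audibert & Bubeck, 2009; Lattimore & Szepesvári, 2020, Chapters 8–10).

## 7. Concluding Remarks

A single bias ties the exploration of each arm to that of all the others. On a fixed instance, this raises the optimal coefficient from $C_{\rm LR}$ to $C_f$. When two arms are nearly tied, it costs a power of $T$. Better estimation of the gap cannot remove either loss.

Several refinements remain open. We have not determined the optimal coefficient for rules that know the horizon. The constant in Proposition 2 is very small and has not been optimized. We have matched that proposition only for the Gaussian index.

---

# Appendix

We draw each arm's rewards in advance and write $p_{i,n}$ for the mean of the first $n$ rewards of arm $i$. By the strong law, $\underline p_i=\inf_np_{i,n}$ almost surely lies in $\bar\Theta$ and is at most $\theta_i$.

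Whenever $\varepsilon$ appears, it lies in $(0,\min\{1,\Delta/4\})$ and is small enough that all $\theta_i\pm\varepsilon$ lie in $\Theta$. Let $M$ be the least positive integer such that

$$
|p_{i,n}-\theta_i|\le\varepsilon\quad\text{for all $i$ and all }n\ge M.
$$

Chernoff's bound gives $\mathbb EM<\infty$.

For 1-sub-Gaussian rewards we use three standard bounds, valid for $x,z>0$:

$$
\mathbb P\big(\exists n:\ p_{i,n}+x/n\le\theta_i-z\big)\le e^{-2xz}, \tag{6}
$$

$$
\mathbb P\big(\exists n:\ p_{i,n}+\sqrt{2x/n}\le\theta_i-z\big)\le\sum_{n\ge1}e^{-x-nz^2/2}\le\frac{2e^{-x}}{z^2}, \tag{7}
$$

$$
\mathbb E\,\#\{n:\ p_{j,n}+x/n\ge\theta_j+\Delta_j/2\}\le\frac{4x}{\Delta_j}+\frac{32}{\Delta_j^2}\qquad(j\in\mathcal S). \tag{8}
$$

Bound (6) is Ville's inequality for the supermartingale $\exp\{2zn(\theta_i-z-p_{i,n})\}$. In (8), each $n>4x/\Delta_j$ contributes at most $e^{-n\Delta_j^2/32}$.

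## A. Proof of Lemma 1

(i) The inequality $I(p,n,\alpha)>\alpha g(\ell)$ holds exactly when some $u$ satisfies $\alpha(g(u)-g(\ell))>nD(p,u)$. Any such $u$ exceeds $\ell$, so this is equivalent to $n<\alpha K(\ell,p)$.

For the other parts, we may take $q<p$ whenever two means are compared. Put

$$
\phi(u)=\frac{g(u)-g(\ell)}{D(p,u)},\qquad r(u)=\frac{D(p,u)}{D(q,u)} .
$$

By (2), $r(u)$ is the average of $(v-p)_+/(v-q)$ over $v\in(q,u)$, with weight $(v-q)/V(v)$. The averaged function is nondecreasing, is less than 1, and increases strictly for $v>p$. Hence $r<1$, and $r$ is strictly increasing for $u>p$. With all suprema taken over $u>\ell$,

$$
K(\ell,p)=\sup\phi,\qquad K(\ell,q)=\sup\phi r .
$$

(ii) Positivity is clear. For $\ell'>\ell$,

$$
r(\ell)K(\ell,p)\le K(\ell,q)\le K(\ell,p),\qquad
0\le K(\ell,p)-K(\ell',p)\le\frac{g(\ell')-g(\ell)}{D(p,\ell)} .
$$

These give both monotonicity claims. They also give joint continuity, since $D$ and $g$ are continuous.

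(iii) For $\ell'>\ell$, the function $\psi(u)=(g(u)-g(\ell'))_+/(g(u)-g(\ell))$ is nondecreasing. We have $K(\ell',p)=\sup\phi\psi$ and $K(\ell',q)=\sup\phi r\psi$. For any $u,v>\ell$, monotonicity of $r$ and $\psi$ gives

$$
(\phi r)(u)\,(\phi\psi)(v)\le\phi(u\wedge v)\,(\phi r\psi)(u\vee v).
$$

Taking suprema yields $K(\ell,q)K(\ell',p)\le K(\ell,p)K(\ell',q)$.

(iv) Since $\phi(u)\to0$ as $u\downarrow\ell$, there is $u_0>\ell$ with $\sup\phi=\sup_{u\ge u_0}\phi$. Thus $K(\ell,q)\ge r(u_0)K(\ell,p)>r(\ell)K(\ell,p)$. ∎

## B. Proof of Lemma 2

The chosen arm trails the leader, so $\alpha>0$. Letting $u$ tend to $p_m$ in (3) shows that every arm $m$ satisfies

$$
I_m\ge\alpha g(v)\quad\text{for all $v\in\Theta$ with }v\le p_m . \tag{9}
$$

Applying this to the leader gives $I_i\ge\alpha g(\ell)$.

If $I_j=\infty$, then $I_i=\infty$, and tie-breaking gives $N_j\ge N_i$. The claim then follows from Lemma 1(ii).

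Otherwise, $y=\max\{I_j,\alpha g(\ell)\}$ is finite and at most $I_i$. We claim that $y<\alpha\sup g$. This is clear if $\sup g=\infty$. If $\sup g$ is finite, split the supremum in (3) at $u=\ell$ to get

$$
I_i\le\max\{\alpha g(\ell),\ \alpha\sup g-N_iD(p_i,\ell)\}<\alpha\sup g .
$$

By continuity of $g$, there is therefore $\ell'\ge\ell$ in $\Theta$ with

$$
I_j\le\alpha g(\ell')\le I_i .
$$

Apply Lemma 1(i) to arm $i$ at levels increasing to $\ell'$. With Lemma 1(ii), this gives

$$
N_i\le\alpha K(\ell',p_i)\le\alpha K(\ell',p).
$$

For arm $j$, (9) forces $p_j\le\ell'$. Hence every $u>\ell'$ satisfies

$$
\alpha(g(u)-g(\ell'))\le N_jD(p_j,u)\le N_jD(q,u),
$$

so $N_j\ge\alpha K(\ell',q)$. Dividing the two bounds and using Lemma 1(iii),

$$
\frac{N_j}{N_i}\ge\frac{K(\ell',q)}{K(\ell',p)}\ge\frac{K(\ell,q)}{K(\ell,p)}.\qquad∎
$$

## C. Proofs of Proposition 1 and Corollary 1

**Proof sketch.** Consistency forces the best suboptimal arm to receive its Lai–Robbins number of pulls. Lemma 2 passes this requirement to the other suboptimal arms.

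**Step 1: change of measure.** For any arm $i$, optimal or not, let

$$
n_i=\Big\lfloor\frac{(1-\varepsilon)\log T}{D(\theta_i,\theta_1+\varepsilon)}\Big\rfloor .
$$

Obtain $\theta'$ by changing $\theta_i$ to $\theta_1+\varepsilon$. Let $S$ be the log-likelihood ratio of $\theta$ to $\theta'$ for the first $n_i$ rewards of arm $i$. The event $\{N_i(T)\le n_i\}$ does not depend on later rewards of that arm. Therefore

$$
\mathbb P_\theta(N_i(T)\le n_i)\le\mathbb P_\theta\big(S>(1-\tfrac\varepsilon2)\log T\big)+T^{1-\varepsilon/2}\,\frac{\mathcal R_{\theta'}(T)}{\varepsilon(T-n_i)}\longrightarrow0 . \tag{10}
$$

The first term vanishes by the law of large numbers, and the second by consistency.

**Step 2: coupling.** Fix $i$ with $\theta_i=\theta_\circ$ and any $j\in\mathcal S$. Put $\ell=\theta_1-\varepsilon$ and $p=\theta_\circ+\varepsilon$. Let $\tau$ be the step at which arm $i$ is chosen with $N_i=n_i$. By (10), this step exists and $\tau<T$ with probability tending to one. Define

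$$
\mathcal E_T=\{\tau<T,\ p^*(\tau)\ge\ell\}.
$$

On $\mathcal E_T\cap\{n_i\ge M\}$, Lemma 2 with $q=\underline p_j$ gives $N_j(\tau)\ge n_iK(\ell,\underline p_j)/K(\ell,p)$. The right side exceeds $M$ with probability tending to one. When it does, $p_j(\tau)\ge\theta_j-\varepsilon$, and we can apply Lemma 2 again. So on $\mathcal E_T$, outside an event of vanishing probability,

$$
N_j(T)\ge n_i\,\frac{K(\theta_1-\varepsilon,\theta_j-\varepsilon)}{K(\theta_1-\varepsilon,\theta_\circ+\varepsilon)} . \tag{11}
$$

Divide the right side by $\log T$, and let $T\to\infty$ and then $\varepsilon\to0$. The limit is

$$
c_j=\frac{K(\theta_1,\theta_j)}{K(\theta_1,\theta_\circ)D(\theta_\circ,\theta_1)} .
$$

**Step 3: anytime rules.** By (10), $N_1(t)\to\infty$ almost surely. Since $\tau\ge n_i\to\infty$, we have $N_1(\tau)\ge M$ with probability tending to one. Thus $\mathbb P(\mathcal E_T)\to1$, and (11) gives $\liminf\mathbb EN_j(T)/\log T\ge c_j$. Summing with weights $\Delta_j$ proves (i).

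**Step 4: rules that know the horizon.** A random walk with positive drift stays nonnegative forever with positive probability. Hence $\liminf\mathbb P(\mathcal E_T)\ge\mathbb P(\underline p_1\ge\ell)>0$.

Choose $j$ with $\theta_j<\theta_\circ$. Lemma 1(iv) gives $c_j>1/D(\theta_j,\theta_1)$. For a small fixed $\varepsilon$, (11) then shows that $N_j(T)/\log T$ exceeds $1/D(\theta_j,\theta_1)$ by a fixed margin, with probability bounded away from zero.

Moreover, (10) holds for arbitrarily small $\varepsilon$. So every $m\in\mathcal S$ has $N_m(T)/\log T\ge1/D(\theta_m,\theta_1)-o(1)$ with probability tending to one. Taking expectations proves (ii). ∎

For Corollary 1, Lemma 1(iv) gives $c_j\ge1/D(\theta_j,\theta_1)$, with equality exactly when $\theta_j=\theta_\circ$. The Gaussian formula follows from (5) and $D(p,u)=(u-p)^2/(2\sigma^2)$. ∎

## D. Proof of Proposition 2

**Proof sketch.** To do well on both alternatives, a policy must pull each top arm more than $2n$ times under $\theta$. With constant probability, it must then play one of them while that arm trails by at least $\delta$. The policy controls the order of the pulls, so we follow whichever arm is the second to reach $n$ pulls. Lemma 2 then charges every poor arm order $n\delta\asymp\sqrt n$ pulls.

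Write $\sigma^2=V(\mu)$ and $\kappa=\Phi(-13)/8$, where $\Phi$ is the standard normal distribution function. Below, "for large $n$" refers to a threshold that depends only on the family, $f$, $\mu$ and $\nu$.

Assume that $\mathcal R_{\theta^{(i)}}(T)\le\kappa^3T\delta$ for $i=1,2$. Otherwise the second alternative holds for any $c\le\kappa^3\sigma$.

**Step 1: both top arms are pulled often.** Let $E_i=\{N_i(T)\le2n\}$. Under $\theta^{(i)}$, every arm other than $i$ has gap at least $\delta$. Since $T-2n\ge T/2$, we get $\mathbb P_{\theta^{(i)}}(E_i)\le2\kappa^3$.

The event $E_i$ depends on arm $i$ only through its first $2n$ rewards. Put $\eta_i=\eta(\theta_i)$ and $d=\eta(\mu+\delta)-\eta_i$. The Cauchy–Schwarz inequality gives

$$
\mathbb P_\theta(E_i)^2\le\mathbb P_{\theta^{(i)}}(E_i)\exp\big\{2n\,[F(\eta_i+d)-2F(\eta_i)+F(\eta_i-d)]\big\}.
$$

Here $0<d\le(2+o(1))\delta/\sigma^2$. The bracket is $(\sigma^2+o(1))d^2$, which is at most $5/n$ for large $n$. Since $\kappa\le e^{-10}/8$,

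$$
\mathbb P_\theta(E_i)\le\sqrt{2e^{10}\kappa^3}\le\kappa/2 . \tag{12}
$$

**Step 2: a trailing top arm is played.** All probabilities are now under $\theta$. Let $k\in\{1,2\}$ be the first of the two arms to reach $n$ pulls, with $k=1$ if neither does by time $T$. Let $i$ be the other arm. The pair $(k,i)$ does not depend on any reward of arms 1 and 2 after their $n$-th.

For $m=1,2$, define

$$
G_m=\Big\{\sup_{n'\ge n}|p_{m,n'}-\theta_m|\le3\delta\Big\}.
$$

Sample means form a reverse martingale. Doob's inequality gives $\mathbb P(G_m^c)\le V(\theta_m)/(9\sigma^2)\le1/4$ for large $n$. The event

$$
H=G_k\cap\{p_{i,n}\le\mu+3\delta\}
$$

contains $G_1\cap G_2$, so $\mathbb P(H)\ge1/2$.

Let $Y_m$ be the mean of rewards $n+1,\dots,2n$ of arm $m$. It is independent of $H\cap\{i=m\}$. The Berry–Esseen theorem applies uniformly for means near $\mu$. Since $\theta_m\le\mu$, it gives $\mathbb P(Y_m\le\mu-13\delta)\ge\Phi(-13)/2=4\kappa$ for large $n$. Summing over $m$,

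$$
\mathbb P\big(H\cap\{Y_i\le\mu-13\delta\}\big)\ge2\kappa .
$$

Remove $E_1\cup E_2$ from this event and call the result $\mathcal E$. By (12), $\mathbb P(\mathcal E)\ge\kappa$. On $\mathcal E$, arm $i$ is chosen at some step before $T$ with $N_i=2n$. At that step $N_k\ge n$, so

$$
p_i=\tfrac12(p_{i,n}+Y_i)\le p:=\mu-5\delta,\qquad p^*\ge p_k\ge\ell:=\mu-4\delta . \tag{13}
$$

**Step 3: $K(\ell,p)=O(\sqrt n)$.** Since $g$ is differentiable at $\mu$, there are $\rho,G>0$ such that $[\mu-\rho,\mu+\rho]\subset\Theta$ and, on this interval,

$$
|g(u)-g(\mu)|\le G|u-\mu|,\qquad V(u)\le2\sigma^2 .
$$

Take $n$ large enough that $5\delta\le\rho$. For $\ell<u\le\mu+\rho$ we have $u-p\ge\delta$, and hence

$$
g(u)-g(\ell)\le G(|u-\mu|+4\delta)\le10G(u-p),\qquad D(p,u)\ge\frac{(u-p)^2}{4\sigma^2}.
$$

On this range, the ratio in (4) is at most $40G\sigma^2/\delta$. For $u>\mu+\rho$, it is at most the constant

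$$
K(\mu+\rho,\mu)+\frac{g(\mu+\rho)-g(\mu-\rho)}{D(\mu,\mu+\rho)} .
$$

Thus $K(\ell,p)\le C\sqrt n$, where $C$ depends only on the family, $f$ and $\mu$.

**Step 4: the poor arms.** Choose $q\in\bar\Theta$ with $q\le\nu$ and $\mathbb P(\underline p_j<q)\le\kappa/2$ for an arm $j$ of mean $\nu$. For large $n$, we have $q\le\nu\le p$.

For each $j\ge3$, the event $\mathcal E\cap\{\underline p_j\ge q\}$ has probability at least $\kappa/2$. On it, (13), Lemma 2 and Lemma 1(ii) give

$$
N_j(T)\ge2n\,\frac{K(\ell,q)}{K(\ell,p)}\ge\frac{2K(\mu,q)}{C}\sqrt n .
$$

Summing over $j\ge3$,

$$
\mathcal R_\theta(T)\ge\frac{\kappa(\mu-\nu)K(\mu,q)}{C}\,(N-2)\sqrt n .\qquad∎
$$

## E. Proofs of Corollaries 2 and 3

**Corollary 2.** Enlarge $n_1$ so that $\mu+\delta\in J$ whenever $n\ge n_1$. Put

$$
x=\frac c2\min\Big\{\frac T{W(T)},\sqrt T\Big\},\qquad n=\lfloor x^2\rfloor\le T/4 .
$$

Suppose $n\ge n_1$. Then $cT/\sqrt n\ge2W(T)$, so the second alternative of Proposition 2 with $\gamma=0$ fails. The first gives regret at least $c(N-2)x/2$.

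If $n<n_1$, then $x<\sqrt{n_1}$. The initial pulls alone cost $(N-2)(\mu-\nu)\ge(N-2)(\mu-\nu)x/\sqrt{n_1}$. ∎

**Corollary 3.** (i) Apply Proposition 2 with $\nu=0$, a differentiability point $\mu\in(\frac12,\frac34)$, $n=\lfloor T^{2/3}\rfloor$ and $\gamma=1/T$. For large $T$, all three instances lie in $[0,1]^N$ and have unique optimal arms. They satisfy

$$
\Gamma_\theta(T)\le1+2N\log T,\qquad\Gamma_{\theta^{(i)}}(T)\le(\sqrt n+2N)\log T .
$$

In the first alternative, the ratio of regret to $\Gamma$ is $\Omega(\sqrt n/\log T)$. In the second, it is $\Omega(T/(n\log T))$. Both are $\Omega(T^{1/3}/\log T)$.

(ii) Fix $j\in\mathcal S$. By (6), the index of arm 1 at step $t$ is at most $\theta_1-\Delta_j/2$ with probability at most $e^{-t^{1/3}\Delta_j}\le t^{-2/3}\Delta_j^{-2}$. Pulls of arm $j$ at all other steps are counted by (8) with $x=T^{1/3}$. Therefore

$$
\mathbb EN_j(T)\le1+\frac{3T^{1/3}}{\Delta_j^2}+\frac{4T^{1/3}}{\Delta_j}+\frac{32}{\Delta_j^2}\le\frac{40\,T^{1/3}}{\Delta_j^2}.
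$$

Combine this with $N_j(T)\le T$. ∎

## F. Proof of Proposition 3

**Proof sketch.** We first bound $N_j(T)/h(T)$ by an integrable random variable. We then show that the largest confidence bound converges to $\theta_1$, which gives the sharp bound on almost every sample path.

**Step 1: one decision.** Write $U=U_k$ and let $j$ be the arm played. Whenever $p_i<\sup\Theta$, we have $U_i\in\Theta$, $U_i>p_i$ and $N_iD(p_i,U_i)=h$. If $p_i=\sup\Theta$, then $U_i=p_i$.

If $\alpha=0$, then $p_j=p_k$ and $N_j\le N_k$, so $U_j=U$.

If $\alpha>0$, then $p_k<p^*<U<\sup\Theta$. Lemma 1(i) gives $I_j\ge I_k>\alpha g(U)$, and applying it to arm $j$ gives

$$
N_j<(N_k+1)\frac{K(U,p_j)}{K(U,p_k)} . \tag{14}
$$

When $p_j<p_k$, this implies $N_j\le N_k$. When $p_j\ge p_k$, Lemma 1(iv) gives $N_jD(p_j,U)<(N_k+1)D(p_k,U)\le2h$.

Thus, at any step where $p_j<\sup\Theta$,

$$
N_jD(p_j,U)\le2h,\qquad\text{or}\qquad\alpha>0\ \text{ and }\ N_j\le N_k . \tag{15}
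$$

If $\alpha>0$, the leader has a larger empirical mean than arm $k$ but no larger confidence bound. It therefore has more pulls. Since the optimal arm is unique,

$$
\alpha>0\quad\Longrightarrow\quad N_k<M\ \text{ or }\ k\in\mathcal S. \tag{16}
$$

**Step 2: an integrable bound.** Call a step *bad* if $U_1<\theta_1-\varepsilon$, and let $B$ be the total number of bad steps. At a bad step with $N_1=n$, we have $p_{1,n}<\theta_1-\varepsilon$. By (2),

$$
D(p_{1,n},\theta_1)\ge D(p_{1,n},\theta_1-\varepsilon)+D(\theta_1-\varepsilon,\theta_1)\ge\frac hn+D(\theta_1-\varepsilon,\theta_1).
$$

Chernoff's bound, summed over $n$ and $t$, gives $\mathbb EB\le\sum_te^{-h(t)}/D(\theta_1-\varepsilon,\theta_1)<\infty$.

Let $d=D(\theta_\circ+\varepsilon,\theta_1-\varepsilon)>0$. Suppose $j\in\mathcal S$ is played with $N_j\ge M$ at a step that is not bad. The first case of (15) gives $N_j\le2h/d$. In the second case, (16) gives $k\in\mathcal S$, so $N_j\le N_k\le h/d$. Hence

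$$
N_j(T)\le1+B+M+2h(T)/d\qquad(j\in\mathcal S). \tag{17}
$$

**Step 3: $U(t)\to\theta_1$ almost surely.** By (17), $N_1(t)=t-O(\log t)$. Thus $p_1(t)$ and $U_1(t)$ converge to $\theta_1$.

At late steps $s$ where arm 1 is played, (16) and (17) rule out the second case of (15). So $D(p_1,U)\le2h/N_1\to0$, and $U(s)\to\theta_1$ along those steps. An arm pulled only finitely often would have $U_i\to\sup\Theta$. Therefore every arm is pulled infinitely often, and all empirical means converge.

For a general step $t$, let $s\le t$ be the last step at which arm 1 was played. Then $t-s=O(\log t)$, so $h(s)\sim h(t)$. For $i\in\mathcal S$,

$$
D(p_i(t),U_i(t))=\frac{h(t)}{N_i(t)}\le\frac{h(t)}{h(s)}D(p_i(s),U_i(s))\le D(\theta_i,\theta_1)+o(1).
$$

Hence $\limsup U_i(t)\le\theta_1$, and so $U(t)\to\theta_1$.

**Step 4: the coefficient.** Suppose $j\in\mathcal S$ is played at a late step. If $\alpha>0$, then $k\in\mathcal S$ by (16), and (14) gives

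$$
N_j\le(1+o(1))\,h(t)\,\frac{K(\theta_1,\theta_j)}{K(\theta_1,\theta_k)D(\theta_k,\theta_1)} .
$$

If $\alpha=0$, then $U_j=U$, so the same bound holds with $j$ in place of $k$. By Lemma 1(iv), the denominator is smallest when $\theta_k=\theta_\circ$.

Thus $\limsup N_j(T)/\log T\le c_j$ almost surely, with $c_j$ as in Appendix C. The reverse Fatou lemma, justified by (17), gives $\limsup\mathcal R_\theta(T)/\log T\le C_f(\theta)$. The rule is therefore consistent, and Proposition 1 gives the matching lower limit. ∎

## G. Proof of Proposition 4

Write $a=\alpha(t)/2$ and let $j$ be the arm played. The ratio $b(n)/n$ is nonincreasing in $n$. As in Appendix F, $a=0$ therefore implies $U_j=U_k\ge U_1$, while $a>0$ implies that the leader has more pulls than arm $k$.

Steps with $a>0$ are of two kinds.

- *First kind:* $a=b(N_k)$. Then $p_j+a/N_j\ge U_k\ge U_1$.
- *Second kind:* $a=\beta+N_k(p^*-p_k)<b(N_k)$. Then $b(N_k)>\beta$, so $N_k\le h^{3/2}$. Comparing arm $j$ with arms 1 and $k$ gives

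$$
p_j+\frac a{N_j}\ge\max\Big\{p_1+\frac\beta{N_1},\ p^*+\frac\beta{N_k}\Big\}. \tag{18}
$$

**Proof of (i).** Again call a step *bad* if $U_1<\theta_1-\varepsilon$. By (7) and Chernoff's bound, step $t$ is bad with probability at most

$$
\frac{2e^{-h(t)}}{\varepsilon^2}+\sum_{n>h(t)^{3/2}}e^{-n\varepsilon^2/2}.
$$

This is summable in $t$, so the number $B$ of bad steps has finite mean.

Let $Q=\sup_n n(\theta_1-\varepsilon-p_{1,n})_+$. By (6), $Q$ has an exponential tail. At a step of the second kind with $\beta(t)<Q$, (18) gives

$$
N_j\le\frac{aN_k}{\beta}\le\frac{\sqrt2\,h^{5/4}\,h^{3/2}}{h^{3/4}}=\sqrt2\,h^2\le\sqrt2\,\beta^{8/3}\le2Q^3 .
$$

Consider any other step that is not bad, at which $j\in\mathcal S$ is played with $N_j\ge M$. If $a=0$, then $U_j\ge\theta_1-\varepsilon$, so $N_j\le2h/(\Delta_j-2\varepsilon)^2$. If $a>0$, then for either kind of step $p_j+a/N_j\ge\theta_1-\varepsilon$, so

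$$
N_j\le\frac{a}{\Delta_j-2\varepsilon}.
$$

We bound $a$ in three cases.

- **Case 1:** $N_k<M$. Then $a\le\sqrt{2Mh}$.
- **Case 2:** $N_k\ge M$ and $k\in\mathcal S$. Since $U_k\ge\theta_1-\varepsilon$, we have $\sqrt{2h/N_k}\ge\Delta-2\varepsilon$. Hence $a\le\sqrt{2N_kh}\le2h/(\Delta-2\varepsilon)$.
- **Case 3:** $N_k\ge M$ and $k$ is optimal. The leader has more pulls and a larger empirical mean, so it is also optimal. This case therefore requires several optimal arms. If $N_k>h^{3/2}$, then $a\le\beta$. Otherwise $a\le\beta+N_k(p^*-p_k)\le\beta+Y$, where

$$
Y=2\max_i\ \max_{n\le m}\ n\sup_{n'\ge n}|p_{i,n'}-\theta_i|,\qquad m=\lceil h(T)^{3/2}\rceil .
$$

To bound $Y$, apply Doob's $L^2$ inequality to the centered partial sums for $n'\le m$, and to the reverse martingale of sample means for $n'\ge m$. This gives $\mathbb EY\le8N\sqrt m=o(\log T)$.

Collecting the cases,

$$
N_j(T)\le1+B+M+2Q^3+\frac{\max\big\{\frac{2h(T)}{\Delta-2\varepsilon},\,\beta(T)\big\}+\sqrt{2Mh(T)}+Y}{\Delta_j-2\varepsilon}.
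$$

The terms $\beta(T)$ and $Y$ are absent if the optimal arm is unique. Multiply by $\Delta_j$, take expectations and sum over $\mathcal S$. Letting $T\to\infty$ and then $\varepsilon\to0$ proves (i).

**Proof of (ii).** Let $\bar b=\max\{\beta(T),\sqrt2\,h(T)^{5/4}\}$. This bounds every $b(n)$ and every $a$ up to time $T$. Define

$$
Z_t=\sup_n\Big(\theta_1-p_{1,n}-\min\Big\{\sqrt{\frac{2h(t)}n},\frac{\beta(t)}n\Big\}\Big)_+ .
$$

Whether $a=0$ or the step is of either kind, the played arm satisfies $p_j+\bar b/N_j\ge\theta_1-Z_t$. By (6) and (7),

$$
\mathbb EZ_t\le\int_0^\infty\Big(e^{-2\beta(t)z}+\min\Big\{1,\frac{2e^{-h(t)}}{z^2}\Big\}\Big)dz\le\frac1{2\beta(t)}+2\sqrt{\frac2t}.
$$

The initial pulls cost $\sum_j\Delta_j$. We divide the later pulls into three groups.

- Pulls with $\Delta_j\le2Z_t$ cost at most $\sum_t1/\beta(t)+8\sqrt{2T}$ in expectation.
- Pulls with $\Delta_j\le\sqrt{32N/T}$ cost at most $\sqrt{32NT}$.
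- Every remaining pull has $p_j+\bar b/N_j\ge\theta_j+\Delta_j/2$. By (8), these pulls cost at most $4\bar b+32/\Delta_j$ for arm $j$, and hence at most $4N\bar b+\sqrt{32NT}$ in total.

Finally, $8\sqrt{2T}+2\sqrt{32NT}\le20\sqrt{NT}$ for $N\ge2$. ∎
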